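# What Exhaustive Pattern Learning Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Exhaustive pattern learning (EPL) builds a grammar from all phrase pairs of at most $d$ words in a corpus of $n$ words. Shen (2011) justified it by showing that its probabilities approximate those of an ensemble over all segmentations of the corpus. We ask what the two decoders output on long inputs, and answer for a class of sources with memory. If $d/\log n$ is at most an explicit constant, EPL is asymptotically optimal. Above that constant, its output has the statistics of a random sample from the true posterior raised to an *integer* power $k$. The exponent falls to 1 through infinitely many phase transitions. The ensemble decoder has $k=1$ even for constant $d$, so the heuristic can be consistent while the model that justifies it is not. For Markov sources, summing over derivations repairs EPL on every step of this staircase.

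## 1 Introduction

Many methods in natural language processing learn by storing every fragment of the training data up to some size. Data oriented parsing (DOP) and phrase-based translation are the best known cases (Bod, 1992; Koehn et al., 2003). Shen (2011) called this exhaustive pattern learning. He proved that the EPL probability of a fixed hypothesis is asymptotically proportional to its probability under an ensemble of maximum likelihood grammars.

The statistical theory of these methods concerns their probabilities. Johnson (2002) showed that the DOP estimator is inconsistent, and Zollmann (2004) constructed a consistent one. Such results, like Shen's, let the corpus grow until the fragments under study are well estimated. A decoder, however, chooses its own fragments, and on a long input it may choose the least reliable ones. Experiments point to this danger: Bansal and Klein (2011) found that unpruned parsing with the fewest fragments is inaccurate.

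In this article, we determine the output of the two decoders that Shen defined. We find constants $\theta_1<\theta_2<\cdots\uparrow\theta_\infty$, depending only on the source, with the following property. Let $d\to\infty$ and $d/\log n\to c$.

- If $c\le 1/\theta_\infty$, EPL attains the optimal log-probability per word.
- If $1/\theta_{k+1}<c<1/\theta_k$, EPL behaves like a sample from the distribution proportional to $P(\mathbf y\mid\mathbf x)^k$. The step $k=1$ extends to $c=\infty$.

The ensemble decoder behaves like the case $k=1$. For memoryless sources, its error rate is the nearest neighbor risk of Cover and Hart (1967).

Two ingredients come from earlier work. First, entropies govern the lengths of matches (Arratia and Waterman, 1985; Wyner and Ziv, 1989), with Rényi entropy of order $k$ appearing for $k$-fold matches (Barros and Rousseau, 2021). Second, repetition tilts a distribution. This appears in the composition of best matches (Arratia et al., 1988) and in recent work on repeats among independent samples (Alon et al., 2026; arXiv:2612.47133). These works study a single match or a single stream of samples. Our decoder chooses among exponentially many segmentations, using dependent and overlapping counts. To our knowledge, its limiting output, its consistency threshold and its separation from the ensemble are new.

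Section 2 formalizes the decoders. Section 3 gives the theorems and derives them from lemmas proved in the appendixes. Section 4 discusses their scope, and Section 5 concludes.

## 2 Formalizing the Decoders

### 2.1 Monotonic Translation from a Random Source

In monotonic translation, the $i$-th target word translates the $i$-th source word. Let $S$ be the finite set of word pairs of positive probability. A string $w\in S^\ell$ is also written $(u,v)$, with source side $u$ and target side $v$. The training data $D$ consists of $n$ consecutive pairs from a stationary process $P$. We write $P(u)=\sum_vP(u,v)$, and $\#(\cdot)$ for the number of occurrences in $D$.

**Assumption 1.** There is a constant $C\ge1$ such that, for all strings $w,w'$ over $S$,
$$C^{-1}P(w)P(w')\le P(ww')\le C\,P(w)P(w').\tag{1}$$
There are at least two source words, and some source word has at least two translations.

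Inequality (1) holds for Markov chains of any order with positive transition probabilities, and for their letter-to-letter images. Memoryless sources have $C=1$. Let $\tau=\min_{\alpha\in S}P(\alpha)/C$. Given the preceding text, every pair and every source word has conditional probability in $[\tau,1-\tau]$.

**Assumption 2.** The test pair $(\mathbf x,\mathbf y)$ is drawn from $P$ independently of $D$, and has length $m\ge\log^2n$.

Throughout, $T=\log n$. Limits are in probability as $n\to\infty$, and *whp* means with probability tending to 1.

### 2.2 The EPL Decoder

A **derivation** cuts $\mathbf x$ into substrings, called **tokens**, and translates each token. Its score is the product of the scores of its token pairs. EPL uses the score
$$f(w)=\frac{\#(w)}{Z_d}\quad(|w|\le d),\qquad Z_d=\sum_{i=1}^d(n-i+1)\in[nd/2,\,nd],$$
where $d\le n$. Longer pairs have score 0. We also allow a fixed **pruning level** $r\ge1$, which sets $f(w)=0$ when $\#(w)<r$. Shen's grammar has $r=1$.

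The decoder returns the target side $\hat{\mathbf y}$ of a best derivation. Ties among the translations of a token are broken uniformly at random. Formally, we draw one best translation for every window of $\mathbf x$, and then take any best segmentation.

### 2.3 The Ensemble Decoder

Cut each gap of $D$ independently with probability $1-q$, where $q=d/(d+1)$. The ensemble probability $L_q(w)$ is the expected relative frequency of $w$ among the resulting token pairs. The ensemble decoder maximizes $\prod_jL_q(w_j)$, with the same rule for ties. We may use the score $f(w)=q^{-|w|}L_q(w)$ instead, since this multiplies the score of every derivation by $q^{-m}$.

We need Shen's approximation for tokens of growing length. Let $d=n^{o(1)}$ and $\ell=|w|=O(T)$. By linearity of expectation, each interior occurrence of $w$ contributes to $L_q(w)$ exactly
$$q^{\ell-1}(1-q)^2\,\mathrm E\frac1{3+\mathrm{Bin}(n-\ell-2,1-q)}.$$
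An occurrence at an end of $D$ contributes
$$q^{\ell-1}(1-q)\,\mathrm E\frac1{2+\mathrm{Bin}(n-\ell-1,1-q)}.$$
Both expectations are $(1+o(1))/(n(1-q))$, by Jensen's inequality and the bound $\mathrm E[1/(1+\mathrm{Bin}(N,p))]\le1/((N+1)p)$. Hence, uniformly in $w$,
$$f(w)=(1+o(1))\,\frac{\#(w)+d\,e(w)}{nd},\tag{2}$$
where $e(w)\le2$ counts the occurrences at the ends of $D$.

## 3 The Output of Exhaustive Pattern Learning

We first introduce powers of the posterior. We then give the main theorems, two corollaries, and an extension to posterior decoding.

### 3.1 Powers of the Posterior

For integers $k\ge1$, define
$$M_k(u)=\Big(\sum_vP(u,v)^k\Big)^{1/k},\qquad M_\infty(u)=\max_vP(u,v),\qquad P_k(v\mid u)=\frac{P(u,v)^k}{M_k(u)^k}.$$
Every $M_k$, including $M_\infty$, satisfies (1).

A **triple** $\zeta=(u,y,v)$ consists of a source string, its reference translation and a proposed translation. On triples of each length we have the distribution
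$$Q_k(u,y,v)=P(u,y)\,P_k(v\mid u).$$
It describes a translator who knows $P$ and samples from the $k$-th power of the posterior.

A **statistic** is a real function $F$ of triples for which $|F(\zeta\zeta')-F(\zeta)-F(\zeta')|$ is bounded. In particular, $F(\zeta)=O(|\zeta|)$. Examples are the number of word errors, the number of occurrences of any fixed pattern, and the **regret**
$$\mathrm{Reg}(u,v)=\log M_\infty(u)-\log P(u,v).$$

**Lemma 1.** *Every statistic $F$ has a rate $\bar F_k$ under $Q_k$: for each $\epsilon>0$ there is $\delta>0$ such that, for all large lengths $\ell$,*
$$Q_k\big(|F-\ell\bar F_k|>\epsilon\ell\big)\le e^{-\delta\ell}.$$
*If $F$ is nonnegative and unbounded, then $\bar F_k>0$. The rates $\theta_j$ of the statistics $-\log M_j(u)$ satisfy $0<\theta_1<\theta_2<\cdots$ and $\theta_j\to\theta_\infty$.*

The proof is in Appendix A. The rates $\theta_j$ do not depend on $k$, and $\theta_1$ is the entropy rate of the source language.

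### 3.2 Theorems on the Output

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Let $d\to\infty$ and $d/\log n\to c\in[0,\infty]$, and let $\hat{\mathbf y}$ be the output of EPL with pruning level $r$.*

*(a) If $c\,\theta_\infty\le1$, then $\mathrm{Reg}(\mathbf x,\hat{\mathbf y})/m\to0$.*

*(b) If $c\,\theta_\infty>1$, let $k$ be the least integer $k\ge r$ with $c\,\theta_{k+1}\ge1$. If $c\,\theta_{k+1}>1$, then for every statistic $F$,*
$$F(\mathbf x,\mathbf y,\hat{\mathbf y})/m\to\bar F_k.$$
*If $c\,\theta_{k+1}=1$, the distance from $F/m$ to the interval between $\bar F_k$ and $\bar F_{k+1}$ tends to 0.*

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, and $C\le d=n^{o(1)}$, where $d$ may be constant. The output of the ensemble decoder satisfies $F(\mathbf x,\mathbf y,\hat{\mathbf y})/m\to\bar F_1$ for every statistic $F$.*

The exponent is an integer because it is a count. The decoder takes the longest tokens that it can. The most frequent translations of such a token occur exactly $k$ times, and a translation $v$ occurs $k$ times with probability roughly proportional to $P(u,v)^k$. The next three lemmas make this precise.

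**Lemma 4.** *For every $\epsilon>0$, the following hold whp.*

*(a) Every pair string $w$ has $\#(w)\le e^{\epsilon|w|}\max(1,nP(w))$.*

*(b) Every pair string or source string $w$ with $nP(w)\ge T^3$ has $\#(w)\ge nP(w)/(4C)$.*

Let $K(u)=\max_v\#(u,v)$, and let $\hat v$ be a uniformly chosen maximizer. Call an event **negligible** if its probability is $O(T^{-A})$ for every $A$, uniformly over the lengths considered.

**Lemma 5.** *Fix an integer $j\ge1$, numbers $a,\epsilon>0$ and a statistic $F$. Draw $(u,y)$ of length $\ell\le aT$ from $P$, independently of $D$. The following events are negligible.*

*(a) $K(u)\ge j$, when $\ell\theta_j\ge(1+\epsilon)T$.*

*(b) $K(u)<j$, when $\ell\theta_j\le(1-\epsilon)T$.*

*(c) $K(u)=j$ and $|F(u,y,\hat v)-\ell\bar F_j|>\epsilon\ell$, when $\ell\theta_\infty\ge(1+\epsilon)T$.*

*(d) $nP(u,\hat v)<e^{-\epsilon\ell}$, when $\ell\theta_\infty\le(1+o(1))T$.*

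The decoder selects its tokens after seeing $D$, so we apply Lemma 5 to all windows at once. Given finitely many types of negligible event, call a test window of length at most $aT$ **exceptional** if one of them occurs for it. A position lies in at most $(aT)^2$ windows of such lengths. By Markov's inequality,
$$\text{whp, exceptional windows cover at most } m/T^2 \text{ positions.}\tag{3}$$

**Lemma 6.** *Let $\bar c=\min(c,1/\theta_r)$ in the setting of Theorem 2(b), and $\bar c=1/\theta_1$ in that of Theorem 3. For every $\epsilon>0$, the decoder covers a fraction $1-o(1)$ of the input with tokens whose lengths lie in $[(1-\epsilon)\bar cT,(1+\epsilon)\bar cT]$.*

Lemmas 4, 5 and 6 are proved in Appendixes B, C and D.

**Proof of Theorem 2(a).** Cut $\mathbf x$ into blocks of length $\ell_0=\min(d,\lfloor\sqrt T\rfloor)$, with the last possibly shorter. Lemma 4(b) applies to all pair strings this short, so none is pruned. Since $\log d=o(\ell_0)$, the best score is at least
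$$M_\infty(\mathbf x)\,(4C^2d)^{-\lceil m/\ell_0\rceil}=M_\infty(\mathbf x)\,e^{-o(m)}.$$

Now let $w_j$ be the pairs that the decoder uses. By Lemmas 4(a) and 5(d), a non-exceptional token has $\#(w_j)\le e^{2\epsilon|w_j|}nP(w_j)$. Every token has $\#(w_j)\le n\le\tau^{-|w_j|}nP(w_j)$. Also $Z_d\ge Cn$ for large $n$. By (3) and (1), the best score is therefore at most
$$e^{2\epsilon m+o(m)}\prod_j\frac{P(w_j)}{C}\le e^{2\epsilon m+o(m)}P(\mathbf x,\hat{\mathbf y}).$$
Comparing the two bounds gives $\mathrm{Reg}\le2\epsilon m+o(m)$, and $\epsilon$ is arbitrary. ∎

**Proof of Theorem 2(b).** Suppose first that $c\,\theta_{k+1}>1$. Since $\theta_{k+1}>\theta_r$, we have $\bar c\,\theta_\infty>\bar c\,\theta_{k+1}>1$. Take $\epsilon$ small, and consider the non-exceptional tokens with lengths as in Lemma 6. They cover $m-o(m)$ positions.

Each has $K\le k$ by Lemma 5(a). Each also has $K\ge k$. If $k=r$, this is because the token has positive score. If $k>r$, then $\bar c\,\theta_k<1$ and Lemma 5(b) applies. By Lemma 5(c), the value of $F$ on such a token of length $\ell$ is within $\epsilon\ell$ of $\ell\bar F_k$.

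The other tokens contribute $o(m)$. There are $o(m)$ tokens in all, so concatenation changes the total by $o(m)$. Hence $|F/m-\bar F_k|\le\epsilon+o(1)$.

If $c\,\theta_{k+1}=1$, the same argument gives $K\in\{k,k+1\}$. We then apply Lemma 5(c) to both values. ∎

**Proof of Theorem 3.** A test window of length $\ell$ matches an end of $D$ with probability at most $2(1-\tau)^\ell$. This is negligible for the lengths in Lemma 6. For the other windows of those lengths, Section 2.3 shows that $L_q(u,\cdot)$ is exactly proportional to $\#(u,\cdot)$. The preceding proof applies with $k=r=1$. ∎

### 3.3 Corollaries on Consistency and Word Error

Call a decoder **consistent** if $\mathrm{Reg}/m\to0$. If the regret function is bounded, every decoder is consistent, so we exclude that case.

**Corollary 7.** *Suppose Assumptions 1 and 2 hold and $\mathrm{Reg}$ is unbounded. For $d\to\infty$ and any fixed $r$, EPL is consistent if and only if*
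$$\limsup\frac d{\log n}\le\frac1{\theta_\infty}.$$
*The ensemble decoder of Theorem 3 is never consistent.*

**Proof.** Lemma 1 gives $\overline{\mathrm{Reg}}_k>0$ for all $k$. Apply Theorem 2 along subsequences on which $d/\log n$ converges in $[0,\infty]$, and apply Theorem 3. ∎

Pruning therefore leaves the threshold in place, but it changes the worst step. With unlimited phrase length, discarding the pairs seen only once squares the posterior.

**Corollary 8.** *Suppose also that the pairs $(X_i,Y_i)$ are independent with law $p$. Then*
$$\theta_k=-\frac1k\,\mathrm E\log\sum_bp(X,b)^k,$$
*and the word error rate on step $k$ tends to*
$$1-\mathrm E\,\frac{\sum_bp(b\mid X)^{k+1}}{\sum_bp(b\mid X)^k}.$$
*For every constant $d\ge1$, the ensemble has this error with $k=1$, while EPL has the Bayes error $1-\mathrm E\max_bp(b\mid X)$. EPL also has the Bayes error in case (a) of Theorem 2.*

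**Proof.** Here $C=1$ and $Q_k$ is a product measure, which gives the formulas and the claim for the ensemble. For constant $d$, the frequencies of the finitely many token pairs converge, so whp every word receives a most probable translation. In case (a), vanishing regret gives the same for all but $o(m)$ words. Finally, $\mathbf y$ and $\hat{\mathbf y}$ are independent given $\mathbf x$. ∎

For example, take two equally likely source words, each having two translations of probabilities $3/4$ and $1/4$. The error on step $k$ is $\frac14+\frac1{2(3^k+1)}$.

| Limit of $d/\log_2n$ (rounded) | Exponent | Word error |
|---|---|---|
| above 0.7468 | 1 | 0.375 |
| 0.7155 to 0.7468 | 2 | 0.300 |
| 0.7089 to 0.7155 | 3 | 0.268 |
| ⋮ | ⋮ | ⋮ |
| below 0.7067 | optimal | 0.250 |

With constant $d$, EPL has error $1/4$ on this source, and the ensemble has error $3/8$.

### 3.4 Extension to Posterior Decoding

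The same grammar can be decoded without this loss. Normalize the EPL scores to a distribution on the derivations of $\mathbf x$. Let $\hat p_i$ be the resulting law of the $i$-th target word, which the forward-backward algorithm computes. Let $p_i$ be the true law of $y_i$ given $\mathbf x$.

**Theorem 9.** *Suppose Assumptions 1 and 2 hold, $P$ is a first-order Markov chain, and $r=1$. If $d/\log n\to c\in(0,\infty]$ and $\log d=o(\log n/\log\log n)$, then*
$$\frac1m\sum_{i=1}^m\|\hat p_i-p_i\|_1\to0.$$
*Hence choosing the mode of each $\hat p_i$ attains the Bayes word error rate asymptotically.*

The proof is in Appendix E. This range of $d$ includes every step of the staircase, and every power $(\log n)^A$ with $A>1$.

## 4 Discussion

### 4.1 On the Theorem of Approximation

Theorem 3 does not contradict Shen's theorem, which compares the two models on a fixed hypothesis built from tokens of at most $d$ words. The ensemble gives longer tokens the small weight $q^{|w|}$. These weights multiply to $q^m$ in every derivation, so they do not discourage long tokens at all. The cancellation that makes the two models agree on short tokens thus also drives the ensemble to tokens of length about $(\log n)/\theta_1$. EPL is protected by its hard limit on length, which the ensemble lacks.

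### 4.2 On Ties

Appendix C shows that, when $1/\theta_{k+1}<c<1/\theta_k$, a typical token has $n^{\Omega(1)}$ best translations. Uniform tie-breaking is therefore part of the result. An external language model that breaks the ties would define a different decoder.

### 4.3 On the Scope of the Limits

The results concern a fixed vocabulary and long inputs. The higher steps are narrow, and we do not claim that they can be resolved on corpora of practical size. At a transition point $c=1/\theta_{k+1}$, we bound the output between two steps without identifying the mixture. We also do not claim that the range of $d$ in Theorem 9 is the largest possible.

## 5 Conclusion

EPL decoding is consistent exactly up to phrase length $(1+o(1))(\log n)/\theta_\infty$. Beyond that length, it behaves like a sampler from an integer power of the posterior, where the power is the training count of the rules it uses. The segmentation ensemble sits on the last step of this staircase. For Markov sources, posterior decoding removes the loss without changing the grammar.

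## Appendix A. Proof for Lemma 1

The concentration argument is standard for quasi-Bernoulli measures, and we include it for completeness.

The family $Q_k$ satisfies (1) with constant $C_k=C^{2k+1}$. So the marginal of $Q_k$ on any window is within a factor $C_k^2$ of $Q_k$ at that window's length. Averaging over shifts and taking a subsequential limit gives a stationary measure $\mu$ whose cylinder probabilities are within a factor $C_k^2$ of $Q_k$.

Cylinders $E,E'$ on disjoint intervals satisfy $\mu(E\cap E')\ge C_k^{-8}\mu(E)\mu(E')$. Approximating an invariant set and its complement by finite unions of cylinders shows that $\mu$ is ergodic.

Let $\gamma$ bound the additivity defect of $F$. Then $F+\gamma$ is subadditive. By the subadditive ergodic theorem, $F/\ell$ tends to a constant $\bar F_k$ in $\mu$-probability, and hence in $Q_k$-probability.

Let $\eta_b\to0$ be the probability that $|F-b\bar F_k|>\epsilon b$ at length $b$. Cut a triple of length $\ell$ into $J=\lfloor\ell/b\rfloor$ blocks and a remainder. At least $\epsilon J$ blocks deviate with probability at most $(2C_k)^J\eta_b^{\epsilon J}$. This is at most $2^{-J}$ for a large fixed $b$. Otherwise,
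$$|F-\ell\bar F_k|=O(\epsilon+1/b)\,\ell+O(b).$$
Rescaling $\epsilon$ proves the concentration bound.

If $F\ge0$ is unbounded, choose $\zeta$ with $F(\zeta)\ge2\gamma+1$. A triple containing $N$ disjoint copies of $\zeta$ has $F\ge N$. Since $\zeta$ has positive frequency under $\mu$, we get $\bar F_k>0$.

Finally, let $u$ repeat an ambiguous source word $\ell$ times. Changing one word of its best translation multiplies the probability by at least $C^{-4}\tau$. Hence $M_j(u)\ge\ell^{1/j}C^{-4}\tau M_\infty(u)$. The statistic $\log(M_j/M_\infty)$ is thus nonnegative and unbounded, and so $\theta_j<\theta_\infty$.

The inequality $M_{j+1}^{j+1}\le M_\infty M_j^j$ gives $(j+1)\theta_{j+1}\ge\theta_\infty+j\theta_j$, so $\theta_{j+1}>\theta_j$. The inequality $M_j\le|S|^{\ell/j}M_\infty$ gives $\theta_j\to\theta_\infty$. Also $\theta_1>0$, because $P(u)\le(1-\tau)^\ell$. ∎

## Appendix B. Proof for Lemma 4

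Let $\ell=|w|$, and split the starting positions in $D$ into residue classes modulo $\ell$. Each class gives between $n/\ell-2$ and $n/\ell$ disjoint blocks. Given the earlier text, a block matches $w$ with probability in $[P(w)/C,\,CP(w)]$. The count in a class is therefore stochastically between the corresponding binomial variables.

(a) Choose $\ell_0$ with $e^{\epsilon\ell_0}\ge6C$. For $\ell\le\ell_0$, the claim follows from $\#(w)/n\to P(w)$, a case of Lemma 1. For longer strings, use the binomial bound $\Pr[X\ge t]\le2^{-t}$ for $t\ge6\,\mathrm EX$. The total failure probability is at most
$$\sum_{\ell>\ell_0}\ell\,|S|^\ell\,2^{-e^{\epsilon\ell}\max(1,n\tau^\ell)/\ell},$$
which tends to 0 by dominated convergence.

(b) These strings have $\ell\le T/\tau$, and there are $O(n)$ of each length. The lower binomial has mean at least $nP(w)/(2C\ell)=\Omega(T^2)$. It falls below half its mean with probability $e^{-\Omega(T^2)}$. Take a union bound over strings and classes, and add the $\ell$ class counts. ∎

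## Appendix C. Proof for Lemma 5

**An upper bound on repeats.** Let $b=\lceil\sqrt T\rceil$ and $\ell>b$. The prefix and suffix of $u$ of length $i<\ell$ coincide with probability at most $(1-\tau)^i$, since each of the last $i$ words is then prescribed by earlier words. So, outside a negligible event, they coincide for no $i\ge b$.

Fix such a $u$. Distinct occurrences of $(u,v)$ then have disjoint prefixes of length $\ell-b$. Given the earlier text, this prefix appears at a specified position with probability at most $C\tau^{-b}P(u,v)$. Summing over $j$-tuples of positions gives
$$\Pr[\#(u,v)\ge j]\le\big(nC\tau^{-b}P(u,v)\big)^j=n^{o(1)}\big(nP(u,v)\big)^j.\tag{4}$$

**A lower bound on repeats.** Fix $u$ with $nM_\infty(u)\le1$. Let $N_j$ be the number of $v$ with $\#(u,v)\ge j$. Cut $D$ into $N=\lfloor n/\ell\rfloor$ blocks of length $\ell$.

If a block has conditional law $\nu$ given the earlier blocks and takes the value $w$, mark it with probability $P(w)/(C\nu(w))\le1$. Given all earlier blocks and marks, the next block is marked and equal to $w$ with probability exactly $P(w)/C$. Recording each block as its value if marked, and as a blank otherwise, thus gives $N$ independent trials.

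Let $N_j'\le N_j$ count the $v$ for which $(u,v)$ appears in at least $j$ trials. With $p_v=P(u,v)/C\le1/n$,
$$\Lambda:=\mathrm EN_j'\ge\sum_v\binom Njp_v^j(1-p_v)^N\ge n^{-o(1)}\big(nM_j(u)\big)^j.\tag{5}$$
Increasing functions of distinct multinomial counts have nonpositive covariance (Joag-Dev and Proschan, 1983). So $\operatorname{Var}N_j'\le\Lambda$, and Chebyshev's inequality gives
$$\Pr[N_j<\Lambda/2]\le4/\Lambda.\tag{6}$$

**Part (a).** By Lemma 1, $nM_j(u)\le n^{-\epsilon/2}$ outside a negligible event. Sum (4) over $v$.

**Part (b).** Decrease $\epsilon$ so that $(1-\epsilon)\theta_\infty>\theta_j$. Passing to a prefix cannot decrease $K$, so it suffices to take $\ell=\lfloor(1-\epsilon)T/\theta_j\rfloor$. By Lemma 1, outside a negligible event, $nM_\infty(u)\le1$ and $nM_j(u)\ge n^{\epsilon/2}$. Apply (5) and (6).

**Part (c).** Again $nM_\infty(u)\le1$ outside a negligible event. Fix $(u,y)$ for which (4)–(6) hold, and let $E$ be the set of $v$ with $|F(u,y,v)-\ell\bar F_j|>\epsilon\ell$. For fixed $\eta>0$ and large $n$,
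$$\Pr[1\le N_j<n^{-\eta}\Lambda]\le4n^{-\eta}.$$
Indeed, the event is empty if $\Lambda\le n^\eta$, and (6) applies otherwise.

When $K(u)=j$, the string $\hat v$ is uniform among the $N_j\ge1$ strings of count at least $j$. By (4) and (5),
$$
\begin{aligned}
\Pr[K(u)=j,\ \hat v\in E]
&\le4n^{-\eta}+\frac{n^\eta}\Lambda\sum_{v\in E}\Pr[\#(u,v)\ge j]\\
&\le4n^{-\eta}+n^{\eta+o(1)}P_j(E\mid u).
\end{aligned}
$$
By Lemma 1, the average of $P_j(E\mid u)$ over $(u,y)$ is at most $e^{-\delta\ell}\le n^{-\delta/\theta_\infty}$. Take $\eta=\delta/(2\theta_\infty)$.

**Part (d).** The event is empty if $n\tau^\ell\ge1$, so assume $\ell>T/\log(1/\tau)$. Choose an integer $i$ with $i\epsilon\ge1+\log|S|$. Since $\theta_i<\theta_\infty$, part (b) gives $K(u)\ge i$ outside a negligible event. By (4), some $v$ with $nP(u,v)<e^{-\epsilon\ell}$ occurs $i$ times with probability at most
$$n^{o(1)}|S|^\ell e^{-i\epsilon\ell}\le n^{o(1)}e^{-\ell}.$$
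This is negligible. ∎

## Appendix D. Proof for Lemma 6

Put $z=Z_d$ for EPL. For the ensemble, put $z=nd$ and $r=1$. In both cases $Cn\le z\le n^2$ for large $n$. Define
$$\beta=\log\frac z{Cn}\in[0,T],\qquad\ell^*=\bar cT,\qquad g(\ell)=(\theta_\infty-T/\ell)^+.$$
Note that $g(\ell^*)=\theta_\infty-1/\bar c>0$. Fix a small $\eta\in(0,\epsilon)$, and let $\ell_-=\lfloor(1-\eta)\ell^*\rfloor$ and $\ell_+=\lceil(1+\eta)\ell^*\rceil$. Implied constants below do not depend on $\eta$.

**Bounds on scores.** We always have $f(w)\le2^{|w|}$, since $q\ge1/2$. Whp, every $w$ with $|w|\le\ell_+$ and $f(w)>0$ satisfies
$$\frac1{2z}\le f(w)\le\frac{e^{\eta|w|}\max(1,nP(w))}z.\tag{7}$$
For EPL, this follows from Lemma 4(a). For the ensemble, use (2) and Lemma 4(a) with $\eta/2$. The term $d\,e(w)=n^{o(1)}$ is absorbed because $e^{\eta\ell/2}\max(1,n\tau^\ell)$ exceeds a fixed positive power of $n$ for all $\ell$.

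**A competing derivation.** Cut $\mathbf x$ into blocks of length $\ell_-$, with the last possibly shorter. These lengths are allowed. Split every block with $K<r$ into single words, which whp all have positive score. By Lemma 5(b) and (3), this derivation has $(1+o(1))m/\ell_-$ tokens. By (7), the pairs $w_j=(u_j,v_j)$ of the best derivation therefore satisfy
$$\sum_j\log f(w_j)\ge-m\Big(\frac{T+\beta}{\ell^*}+O(\eta)\Big).$$

Define the **saving** of a token as $\sigma_j=\log f(w_j)-\log(M_\infty(u_j)/C)$. By (1) and Lemma 1,
$$\prod_j\frac{M_\infty(u_j)}C\le M_\infty(\mathbf x)=e^{-m\theta_\infty+o(m)}.$$
Hence
$$\sum_j\sigma_j\ge m\big(g(\ell^*)-\beta/\ell^*-O(\eta)\big).\tag{8}$$

**Irregular tokens.** Let $\ell_j=|u_j|$. Call a token regular if $\ell_j\le\ell_+$ and
$$(-\log M_\infty(u_j)-T)^+\le\ell_j\,(g(\ell_j)+\eta).\tag{9}$$
For a fixed window of length $\ell$, (9) is automatic if $n\tau^\ell\ge1$. Otherwise its failure is negligible by Lemma 1.

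If $\bar c<1/\theta_r$, the decoder is EPL with $d\le\ell_+$, so there are no tokens longer than $\ell_+$. If $\bar c=1/\theta_r$, each position of such a token lies in a window of length $\ell_+$ with $K\ge r$, a negligible event by Lemma 5(a). By (3), irregular tokens cover $o(m)$ positions. Each has $\sigma_j\le O(\ell_j)$, so together they save at most $o(m)$.

**Regular tokens.** By (7) and (9), a regular token has
$$\sigma_j\le\eta\ell_j+(-\log M_\infty(u_j)-T)^+-\beta\le\ell_j\big(g(\ell_j)-\beta/\ell^*+O(\eta)\big).$$
Comparing with (8) gives
$$\sum_{j\text{ regular}}\ell_j\big(g(\ell^*)-g(\ell_j)\big)\le O(\eta)\,m.$$
Every summand is at least $-O(\eta)\ell_j$. If $\ell_j\le(1-\epsilon)\ell^*$, the summand is at least $\delta\ell_j$, where $\delta>0$ does not depend on $\eta$. Such tokens therefore cover $O(\eta)m/\delta$ positions. Since $\eta$ is arbitrary, the lemma follows. ∎

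## Appendix E. Proof for Theorem 9

Summing over translations gives a distribution $\pi$ on segmentations, with weights $\prod_j(\#(u_j)/Z_d)$. Let $W$ be the total weight. Given the segmentation, each token copies the translation of a uniformly chosen training occurrence.

We classify source strings as follows. A string $u$ is **frequent** if $nP(u)\ge T^3$, and **rare** if $nP(u)<T^{-5}$. It is **good** if it is frequent and $|u|\ge\log T$. It is **bad** if it is neither good nor rare. Let $R$ and $B$ be the numbers of positions that a segmentation covers with rare and bad tokens. We first show that both are small, and then that good tokens are accurate.

**Rare tokens.** A fixed test window is rare and occurs in $D$ with probability at most $T^{-5}$. All strings of length $\lceil2T/\tau\rceil$ are rare. So each position of a rare token lies in a rare window of length $O(T)$ that occurs in $D$. By Markov's inequality, whp $R\le m/T$ for every segmentation of positive weight.

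**A lower bound on $W$.** Let $I(u)=-\log P(u)$. Appending a word increases $I$ by an amount in $[\tau,\log(1/\tau)]$.

If $c<\infty$, put $\lambda=1/T$. If $c=\infty$, let $\lambda>1/T$ solve $e^{\lambda T}=\lambda d$. In that case $\lambda T\to\infty$ and $\lambda T\le2\log d$. In both cases,
$$e^{\lambda T}\asymp\lambda d,\qquad\lambda\log T\to0.$$
If $c=\infty$, put $h=1/\lambda$ and $\Delta=T-2h$. If $c<\infty$, put $\Delta=2h=\epsilon_0T$, with a small constant $\epsilon_0$. In both cases, $h/d\asymp e^{-\lambda T}$ and $\lambda T/\Delta=\lambda+O(1/T)$.

Let $J=\lceil I(\mathbf x)/\Delta\rceil=O(m/T)$. For each $j<J$, place the $j$-th cut after any prefix of $\mathbf x$ whose $I$-value lies in $(j\Delta-h,\,j\Delta]$. There are $\Omega(h)$ choices for each cut. Every resulting token has $I\le\Delta+h+\log C$, so it is frequent and has length at most $d$.

By Lemma 4(b) and (1), each of these segmentations has weight at least $P(\mathbf x)(4C^2d)^{-J}$. Using $m\ge T^2$, we obtain, for a constant $\kappa_0$,
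$$W\ge P(\mathbf x)\,h^{-1}e^{-\lambda TJ-O(J)}\ge P(\mathbf x)^{1+\lambda}e^{-\kappa_0m/T}.\tag{10}$$

**Bad tokens.** For constants $\kappa,t>0$ and $|u|\le d$, define
$$\psi(u)=\frac{2\,\#(u)}{Z_d}\,e^{\lambda I(u)-\kappa|u|/T}\chi(u),\qquad
\chi(u)=\begin{cases}1&u\text{ good},\\ e^{t|u|/T}&u\text{ bad},\\ e^{-|u|}&u\text{ rare}.\end{cases}$$
We claim that there is a $\kappa$ such that, for every $t$, $\sum_u\psi(u)\le1$ for large $n$. Write this sum as a sum over starting positions in $D$ and lengths. For a fixed start, the values of $I$ are at least $\tau$ apart. Also $n/Z_d\le2/d$. For $\eta\le1/2$, the contributions are as follows.

- Good strings with $I\le\eta T$ contribute $O(\eta Te^{\lambda T/2}/d)=O(\eta\,\lambda Te^{-\lambda T/2})=O(\eta)$.
- Other good strings have $\eta T<I\le T$. By a geometric sum, they contribute $O(e^{\lambda T}/(\lambda d))\,e^{-\kappa\eta/\log(1/\tau)}=O(e^{-\kappa\eta/\log(1/\tau)})$.
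- Each start gives $O(\log T)$ bad strings, all with $I\le T+5\log T$ and length $O(T)$. They contribute $e^{O(t)}O(\lambda\log T)=o(1)$.
- Rare strings contribute $O(1/d)\sum_\ell e^{-\ell/2}=o(1)$.

Choosing $\eta$ small and then $\kappa$ large proves the claim.

Let $\Psi(\mathbf x)$ be the sum of $\prod_j\psi(u_j)$ over the segmentations of $\mathbf x$. The sum of $\Psi$ over all inputs of length $m$ is the probability that a possibly terminating renewal process visits $m$, so it is at most 1. By Markov's inequality, $\Psi(\mathbf x)\le e^{m/T}P(\mathbf x)$ whp.

Since $C^\lambda\le2$ for large $n$, (1) gives $\prod_j2P(u_j)^{-\lambda}\ge P(\mathbf x)^{-\lambda}$. With $R\le m/T$, this yields
$$\Psi(\mathbf x)\ge P(\mathbf x)^{-\lambda}e^{-(\kappa+1)m/T}\,W\,\mathrm E_\pi e^{tB/T}.$$
By (10) and Jensen's inequality, $\mathrm E_\pi B\le(\kappa+\kappa_0+2)m/t$. As $t$ is arbitrary, $\mathrm E_\pi B=o(m)$.

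**Good tokens.** Fix a frequent $u$ of length $\ell$, an index $i\le\ell$, a target word $b$, and a residue class of starting positions modulo $\ell$. For each block $(U,V)$ in this class, consider
$$\mathbf 1[U=u]\,\big(\mathbf 1[V_i=b]-\Pr[V_i=b\mid U=u,\ \text{earlier text}]\big).$$
These are martingale differences bounded by 1, with total conditional variance at most $\rho=CnP(u)/\ell$. By Freedman (1975), their sum exceeds $s$ in absolute value with probability at most $2\exp(-s^2/(2\rho+2s))$. For $s=\epsilon nP(u)/\ell$, this is $e^{-\Omega(T^2)}$.

Take a union bound over the $nT^{O(1)}$ choices, and divide by $\#(u)$ using Lemma 4(b). Whp, for every frequent $u$ and every $i$, the empirical law of the $i$-th target word is within $O(\epsilon)$ of a mixture of its true conditional laws given $u$ and the two pairs adjacent to the block. For an occurrence of $u$ in $\mathbf x$, the true posterior of that word is also such a mixture.

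It remains to compare two mixtures. Given $u$ and the right boundary, the pairs form a Markov chain. Its transitions are proportional to $p(\alpha,\alpha')\phi(\alpha')$, where $p\in[\tau,1]$ is the original transition matrix and $\phi\ge0$ depends on the position. All rows therefore dominate $\tau$ times a common probability vector. The same holds in reverse, given the left boundary.

By coupling, any two of the mixtures differ in total variation by at most $(1-\tau)^i+(1-\tau)^{\ell+1-i}$. The sum over $i$ is at most $2/\tau$. A segmentation has at most $m/\log T$ good tokens, so convexity gives
$$\sum_{i=1}^m\|\hat p_i-p_i\|_1\le O(\epsilon m)+O(m/\log T)+2\,\mathrm E_\pi(B+R).$$
This proves the limit. Finally, choosing the mode of $\hat p_i$ instead of that of $p_i$ increases the conditional error probability by at most $\|\hat p_i-p_i\|_1$. ∎
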